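# The branch-and-cut complexity of budgeted robust optimization with and without recycling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compact reformulation of Bertsimas and Sim is the usual way to pass a combinatorial problem with budgeted cost uncertainty to a MILP solver, and it often performs badly. We prove that, in the worst case, better branching and better disjunctive cuts cannot repair this, whereas the recycled inequalities of Büsing, Gersing and Koster can. We assume that the convex hull of the nominal problem is given. A proof may branch on arbitrary hyperplanes in the binary variables, use the objective cutoff, and add local cuts from arbitrary convex disjunctions on the binary variables, paying one unit per term. It may not introduce variables or use dual reductions. For $n$ items, integral data and deviations of at most $D$, the worst-case size of an optimality proof lies between $\min\{D,2^{n^{1/21}}\}$ and $\min\{O(n^2D),2^{O(\sqrt{n\log n})}\}$ for all large even $n$. The lower bound needs only one cardinality constraint as the nominal problem. If branching constraints may be recycled, every instance has a proof of size at most $4n+3$. For proofs that branch on variables and use the cutoff only to prune and to bound the budget's dual variable, we also determine the rate of tailing off on the hard instance. The main tool is a Ramsey-type theorem for linear decision trees.

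**Keywords** Robust optimization · Integer programming · Branch-and-cut · Cutting planes · Proof complexity

**Mathematics Subject Classification** 90C11 · 90C17 · 90C57 · 90C60 · 03F20

## 1 Introduction

Budgeted uncertainty, introduced by Bertsimas and Sim [1, 2], owes much of its success to two facts. The robust counterpart of a combinatorial problem reduces to $n+1$ nominal problems, and it can also be written as one small mixed-integer program. The first fact says that the problem is easy, but solvers working on the second often find it hard [3]. This is usually attributed to the weak linear relaxation. A weak relaxation alone does not explain much, since cutting planes routinely repair weak formulations. We ask whether they can repair this one.

Let $\emptyset\neq X\subseteq\{0,1\}^n$ be the set of nominal solutions and $\mathcal C^{\rm NOM}=\operatorname{conv}(X)$. Given costs $c\in\mathbb R^n$, deviations $\hat c\in\mathbb R^n_{\ge0}$ and a budget $\Gamma\in(0,n]$, the compact robust problem is

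$$
\min\ \operatorname{obj}(x,p,z)=\Gamma z+\sum_{i\in[n]}(c_ix_i+p_i)\quad\text{s.t. }(x,p,z)\in\mathcal P^{\rm ROB},\ x\in\{0,1\}^n,\tag{ROB}
$$

where

$$
\mathcal P^{\rm ROB}=\left\{(x,p,z)\ \middle|\ x\in\mathcal C^{\rm NOM},\ p\ge0,\ z\ge0,\ p_i+z\ge\hat c_ix_i\ \ \forall i\in[n]\right\}.
$$

We write $v^*$ for its optimal value. Since $\mathcal C^{\rm NOM}$ is part of the formulation, any remaining difficulty is caused by robustness.

Büsing, Gersing and Koster [4] showed that if $\pi\ge0$ and $\sum_i\pi_ix_i\le\pi_0$ is valid for $X$, then the *recycled inequality*

$$
\pi_0z+\sum_{i\in[n]}\pi_ip_i\ge\sum_{i\in[n]}\pi_i\hat c_ix_i\tag{1}
$$

is valid for ROB. They proved that such inequalities often define facets, and they observed considerable speed-ups. Their results do not tell us whether a solver could obtain the same effect from its own cuts, or whether recycling always suffices. The following problem will settle the first question.

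**Example 1** Let $n$ be even and $\mathcal S_n=\{x\in\{0,1\}^n\mid\sum_ix_i=n/2\}$. For $D>0$, we denote by $\mathrm{SEL}(n,D)$ any instance with

$$
X=\mathcal S_n,\qquad\Gamma=n/2,\qquad\hat c_i\ge D,\qquad c_i+\hat c_i=\bar c\quad\forall i\in[n]
$$

for some constant $\bar c$. The simplest case is $c\equiv0$ and $\hat c\equiv D$. Define

$$
\xi(x,z)=\bigl(x,\ ((\hat c_i-z)x_i)_{i\in[n]},\ z\bigr).
$$

For $x\in\mathcal S_n$ and $z\in[0,D]$, this point is feasible and has value $n\bar c/2$. Recycling $\sum_ix_i\le n/2$ gives $\operatorname{obj}\ge n\bar c/2$. Hence, all these points are optimal, and one recycled inequality proves it.

Earlier work on ROB has concentrated on better formulations and tailored algorithms. Atamtürk [5] gives strong formulations, Joung and Park [6] separate submodular cuts, and Büsing et al. [3] branch on $z$. We are not aware of a lower bound for general branch-and-cut on ROB with a tight nominal formulation.

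Lower bounds for other integer programs go back to Jeroslow [7]. Dadush and Tiwari [8] and Dey et al. [9] treat branching on general disjunctions. The bound in [8] extends to a compact mixed-integer program, but without cuts. Dash [10], Fleming et al. [11] and Gläser and Pfetsch [12] obtain bounds of the form $2^{n^{\Omega(1)}}$ for split cuts and for branch-and-cut on compact programs. Those programs are pure integer, so they become trivial once the convex hull in the integer variables is given.

With general integer variables, split cuts may fail to terminate [13], disjunctions with exponentially many terms may be necessary [14], and cuts from variable disjunctions may need pseudo-polynomially many steps [15]. These three results concern methods that do not branch. Trade-offs between size and depth are known for cutting-plane refutations of Boolean formulas [16].

**Contribution**

We study proofs of the bound $v^*>v^*-\delta$ that branch on hyperplanes in $x$ and use disjunctive cuts on $x$. The precise model is Definition 1.

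- With recycling, every instance has a proof with at most $n$ branchings and one round of cuts, for every $\delta>0$ (Theorem 1).
- Without recycling, and for large $n$, every proof for $\mathrm{SEL}(n,D)$ has size greater than $2^{n^{1/21}}$ or uses at least $\lfloor n^{1/21}D/\delta\rfloor$ successive rounds of cuts (Theorem 2). This is our main result. It allows unbounded coefficients, local cuts and cuts derived from the objective cutoff.
- The form of this bound cannot be improved. Without recycling, every instance has a proof of pseudo-polynomial size and a proof of size $2^{O(\sqrt{n\log n})}$ (Proposition 1). In particular, superpolynomial size requires large deviations or a small tolerance.
- Suppose that a proof branches on variables and uses the cutoff only to prune and to bound $z$. For $c\equiv0$, $\hat c\equiv1$ and large $n$, reaching a relative gap $\varepsilon$ in Example 1 then takes $\lfloor1/(150\varepsilon)\rfloor$ rounds or size greater than $2^{n/13}$, while $\lfloor1/\varepsilon\rfloor$ rounds of $n$ cuts suffice (Theorem 4).

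The main result rests on a combinatorial statement (Theorem 3): every linear decision tree with few leaves sends a large affine copy of the selection problem to a single leaf.

**Outline**

Section 2 defines branch-and-cut proofs. Section 3 contains the upper bounds and Sect. 4 the lower bounds. The theorem on decision trees is proved in Sect. 5.

## 2 Branch-and-cut proofs

We adapt the notion of a branch-and-cut proof from Basu et al. [15].

**Definition 1** Let $\delta>0$. A *$\delta$-proof* is a finite rooted tree in which every node $N$ carries a relaxation $Q_N$. The root carries

$$
\mathcal P^{\rm ROB}\cap\{\operatorname{obj}\le v^*-\delta\},
$$

and every leaf carries the empty set. Let $X_N$ consist of the points of $X$ that satisfy all branching constraints above $N$ and all cuts above $N$ that involve only $x$. Each inner node is of one of two types.

1. A *branching* has two children, obtained by adding $\pi^\top x\le\pi_0$ and $\pi^\top x\ge\pi_0+1$, respectively, for some $(\pi,\pi_0)\in\mathbb Z^{n+1}$.
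2. A *round* has one child, obtained by adding finitely many cuts. Each cut is a linear inequality $\ell(x,p,z)\ge0$ that comes with convex sets $K_1,\dots,K_t\subseteq\mathbb R^n$, $t\ge1$, called its *terms*. The terms cover $X_N$, and the cut holds at every point of $Q_N$ whose $x$-part lies in a term.

The *size* of the proof is the number of nodes plus the total number of terms. Its *number of rounds* is the largest number of rounds on a path from the root to a leaf.

In a $\delta$-proof *with recycling*, a round at $N$ may also contain inequalities (1) for which $\pi\ge0$ and $\pi^\top x\le\pi_0$ is valid for $X_N$. Each of these contributes one to the size.

Unless we say otherwise, proofs do not use recycling. A solver that reaches a dual bound above $v^*-\delta$ by these operations yields a $\delta$-proof, because cuts stay valid when relaxations shrink. If $c$, $\hat c$ and $\Gamma$ are integral, then so is $v^*$, and a $1$-proof establishes optimality.

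Split cuts have two terms. They include lift-and-project, Gomory mixed-integer and mixed-integer rounding cuts. A cut from a lattice-free polyhedron in $x$-space with $t$ facets has $t$ terms, and so does a cut from a partial branching tree with $t$ leaves. An inequality that is valid for $X_N$ needs only the term $\operatorname{conv}(X_N)$, however hard it may be to derive. As the cutoff belongs to the relaxation, cuts may remove feasible and even optimal solutions.

The model excludes additional variables, branching on $p$ or $z$, and dual reductions such as symmetry breaking or restricting $z$ to $\{0,\hat c_1,\dots,\hat c_n\}$. Inequalities obtained by multiplying constraints [17], such as (1), must be paid for through a disjunctive derivation.

Our lower bounds permit one further concession. Let $\mathcal C^{\rm FREE}$ be the convex hull of the feasible solutions of ROB for $X=\{0,1\}^n$. The bounds remain true if the root relaxation is intersected with $\mathcal C^{\rm FREE}$. This grants all problem-independent inequalities for free, including the submodular cuts of [6].

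## 3 Short proofs

For $x\in X$ and $\zeta\ge0$, the choice $z=\zeta$ and $p_i=(\hat c_i-\zeta)^+x_i$ is feasible. By linearity, we obtain the inequality behind the algorithm of Bertsimas and Sim [1],

$$
\Gamma\zeta+\sum_{i\in[n]}\bigl(c_i+(\hat c_i-\zeta)^+\bigr)x_i\ge v^*\qquad\forall x\in\mathcal C^{\rm NOM},\ \zeta\ge0.\tag{2}
$$

### 3.1 Recycling the branching constraints

Recycled inequalities do not in general describe the convex hull of ROB [4, Example 5]. They do suffice for a short proof once we recycle branching constraints as well.

**Theorem 1** *Every instance of ROB has, for every $\delta>0$, a $\delta$-proof with recycling that has at most $n$ branchings, one round, and size at most $4n+3$.*

*Proof* Sort the items so that $\hat c_1\ge\dots\ge\hat c_n$ and let $g=\lceil\Gamma\rceil$. For $j=1,\dots,n$, branch on $\sum_{i\le j}x_i$. Call the child with $\sum_{i\le j}x_i\ge g$ node $N_j$, and continue with the child that has $\sum_{i\le j}x_i\le g-1$. The last remaining node is $N_{n+1}$.

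At each $N_j$, the inequality $\sum_{i<j}x_i\le g-1$ holds. We recycle it and obtain

$$
(g-1)z+\sum_{i<j}p_i\ge\sum_{i<j}\hat c_ix_i.\tag{3}
$$

For $j\le n$, every point of the relaxation has $x_j=1$ and $\sum_{i<j}x_i=g-1$. We add $z+p_j\ge\hat c_j$ to (3) with weight $\Gamma-g+1\in(0,1]$ and get

$$
\Gamma z+\sum_{i\in[n]}p_i\ \ge\ \sum_{i<j}\hat c_ix_i+(\Gamma-g+1)\hat c_j\ =\ \Gamma\hat c_j+\sum_{i\in[n]}(\hat c_i-\hat c_j)^+x_i.
$$

Thus, (2) with $\zeta=\hat c_j$ gives $\operatorname{obj}\ge v^*$. For $j=n+1$, the same follows from (3) and (2) with $\zeta=0$. All resulting relaxations are therefore empty. The proof has $3n+2$ nodes and $n+1$ recycled inequalities. □

### 3.2 Doing without recycling

The next two constructions show what a lower bound can achieve. The first one uses the linearization for bounded $z$ from [3]. We write $\hat c_{\max}=\max_i\hat c_i$.

**Proposition 1** *Every instance of ROB has, for every $\delta>0$,*

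1. *a $\delta$-proof without branching that has at most $\lfloor\Gamma\hat c_{\max}/\delta\rfloor$ rounds of $n$ two-term cuts each, and*
2. *a $\delta$-proof with one round and size $2^{O(\sqrt{n\log n})}$.*

*Proof* For the first statement, let $\zeta_k=\hat c_{\max}-k\delta/\Gamma$. Suppose that $\zeta_k\ge0$ and that the current relaxation satisfies $p_i\ge(\hat c_i-\zeta_k)^+x_i$ for all $i$. This is true for $k=0$ at the root. By (2), each of its points satisfies

$$
v^*-\delta\ge\operatorname{obj}\ge\Gamma z+v^*-\Gamma\zeta_k,
$$

that is, $z\le\zeta_{k+1}$. If $\zeta_{k+1}<0$, the relaxation is empty. Otherwise, $p_i\ge(\hat c_i-\zeta_{k+1})^+x_i$ is a cut with terms $\{x_i=0\}$ and $\{x_i=1\}$, and we continue.

For the second statement, start with the branchings of Theorem 1. At $N_j$, divide $[j-1]$ into at most $\lceil n/m\rceil$ blocks of at most $m$ items. Branch until the sum over each block $B$ is fixed to some value $s_B$. At each resulting node,

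$$
s_Bz+\sum_{i\in B}p_i\ge\sum_{i\in B}\hat c_ix_i
$$

is a cut whose terms are the at most $2^m$ binary assignments to $B$ with sum $s_B$. If the relaxation is non-empty, then $\sum_Bs_B\le g-1$, so these cuts imply (3). The size is at most $n^{O(1)}2^m(m+1)^{\lceil n/m\rceil}$. Choosing $m=\lceil\sqrt{n\log_2(n+1)}\rceil$ proves the claim. □

## 4 Lower bounds without recycling

We now show that every proof for Example 1 must use many rounds, like the first construction, or a large enumeration, like the second.

**Theorem 2** *For all sufficiently large even $n$ and all $D,\delta>0$, every $\delta$-proof for $\mathrm{SEL}(n,D)$ of size at most $2^{n^{1/21}}$ has at least $\lfloor n^{1/21}D/\delta\rfloor$ rounds. This remains true if the root relaxation is intersected with $\mathcal C^{\rm FREE}$.*

The second part of Proposition 1 shows that branching can create nodes at which cuts work well. We therefore need a path along which a hard subproblem survives.

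**Definition 2** An *$M$-slice* is a subset of $\mathcal S_n$ of the form $\Sigma=\{x(u)\mid u\in\mathcal S_{2M}\}$, where

$$
x(u)=x^0+\sum_{t\in[2M]}u_t\,\chi(P_t).
$$

Here, $P_1,\dots,P_{2M}\subseteq[n]$ are non-empty and pairwise disjoint, and $\chi$ denotes the incidence vector.

A *linear decision tree* is a binary tree whose inner nodes test inequalities $\pi^\top x\ge\pi_0$ with arbitrary real coefficients. The next theorem is proved in Sect. 5.

**Theorem 3** *Let $n$ be even and sufficiently large, and let $M=\lfloor n^{1/20}/\lceil\log_2n\rceil\rfloor$. For every linear decision tree on $\mathbb R^n$ with at most $2^M$ leaves, there is an $M$-slice all of whose points reach the same leaf.*

### 4.1 Cuts on a slice

Fix an instance $\mathrm{SEL}(n,D)$ and a sufficiently large integer $M$. Let

$$
s=\frac{8\delta}{M},\qquad\theta=\frac{2\delta}{D},\qquad z_k^-=2ks,\qquad z_k^+=D-2ks,\qquad\Delta_k=z_k^+-z_k^-.
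$$

We call an integer $k\ge1$ *early* if $k\le MD/(64\delta)$. In this case $\Delta_k\ge D/2$, and

$$
\omega_k=\theta(\Delta_k+2s)
$$

lies in $[\delta,2\delta]$. Rounds are numbered along each path, starting from the root. If $k$ is early, we say that a cut $\ell\ge0$ of round $k$ *keeps* a point $x$ if $\ell(\xi(x,z_k^-))\ge0$ and $\ell(\xi(x,z_k^+))\ge0$.

Choose a set $\mathcal U\subseteq\mathcal S_{2M}$ with pairwise Hamming distances at least $M/2$ and $|\mathcal U|\ge2^{M/3}$. A greedy choice achieves this, because $|\mathcal S_{2M}|\ge4^M/(2M+1)$ and a Hamming ball of radius $M/2$ has at most $2^{1.63M}$ points.

Let $\Sigma$ be an $M$-slice. As in [14] and in hiding set arguments [18], we use midpoints of two integer points that lie in the same term. For distinct $u,u'\in\mathcal U$ and early $k$, let $\bar u=(u+u')/2$. Let $w\in\mathbb R^{2M}_{\ge0}$ distribute the total mass $\omega_k$ evenly over the positions in which $u$ and $u'$ differ. Its positive entries have a common value $\bar w\le2\delta/(M/2)=s/2$, so

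$$
\bar u\pm w/s\in[0,1]^{2M}.\tag{4}
$$

For $z\in[z_k^--s,\,z_k^++s]$, the *$k$-witness* of $u,u'$ at $z$ is obtained from $\xi(x(\bar u),z)$ by decreasing $p_i$ by $w_t$ for all $t\in[2M]$ and $i\in P_t$.

Every witness belongs to the root relaxation. Its $x$-part lies in $\operatorname{conv}(\Sigma)$, and its objective value is at most $v^*-\omega_k\le v^*-\delta$. Moreover, it is the midpoint of

$$
\xi\bigl(x(u\vee u'),\,z+2\bar w\bigr)\quad\text{and}\quad\xi\bigl(x(u\wedge u'),\,z-2\bar w\bigr),
$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Both $x$-parts are binary, and $z\pm2\bar w\in[0,D]$. Hence, the witness lies in $\mathcal C^{\rm FREE}$ and in $\mathcal P^{\rm ROB}$.

**Lemma 1** *Let $N$ be a node of a $\delta$-proof of size $S$ with $k-1$ rounds above it, where $k$ is early. Suppose that all points of the $M$-slice $\Sigma$ satisfy the branching constraints above $N$ and are kept by all cuts above $N$. Then $\Sigma\subseteq X_N$, and there is a set $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\ge2^{M/3}-2S$ such that $Q_N$ contains all $k$-witnesses of distinct $u,u'\in\mathcal U'$.*

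*Proof* A cut in $x$ alone keeps a point exactly if the point satisfies it. Thus, $\Sigma\subseteq X_N$, and the same holds at all ancestors of $N$. Witnesses satisfy the branching constraints by convexity, so it remains to consider the cuts.

Let $\ell\ge0$ be a cut of round $j$ above $N$. The two functions

$$
u\mapsto\ell\bigl(\xi(x(u),z_j^\pm)\bigr)/\Delta_j
$$

are affine and non-negative on $\operatorname{conv}(\mathcal S_{2M})=\{u\in[0,1]^{2M}\mid\sum_tu_t=M\}$. By linear programming duality, we can add a multiple of $\sum_tu_t-M$ to each of them and obtain affine functions $g^\pm$ that are non-negative on all of $[0,1]^{2M}$.

Let $\beta_t$ be the sum of the coefficients of $p_i$ in $\ell$ over $i\in P_t$. The gradient of $u\mapsto\ell(\xi(x(u),z))$ is a fixed vector minus $z\beta$. Therefore,

$$
\beta=\nabla g^--\nabla g^++\lambda\mathbf 1
$$

for some $\lambda\in\mathbb R$. Since $\xi(x,z)$ is affine in $z$, the value of $\ell$ at an $m$-witness $y$ of $u,u'$ at $z$ is

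$$
\ell(y)=(z_j^+-z)\,g^-(\bar u)+(z-z_j^-)\,g^+(\bar u)-(\nabla g^--\nabla g^+)^\top w-\lambda\omega_m.
$$

By (4) and non-negativity, $|(\nabla g^\pm)^\top w|\le s\,g^\pm(\bar u)$. This gives

$$
\ell(y)\ge(z_j^+-z-s)\,g^-(\bar u)+(z-z_j^--s)\,g^+(\bar u)-\lambda\omega_m,\tag{5}
$$

$$
\ell(y)\le(z_j^+-z+s)\,g^-(\bar u)+(z-z_j^-+s)\,g^+(\bar u)-\lambda\omega_m.\tag{6}
$$

We say that the cut *spoils* $u\in\mathcal U$ if $\min\{g^-(u),g^+(u)\}<\theta\lambda$.

Assume that $j<m\le k$ and that the cut spoils neither $u$ nor $u'$. The two coefficients in (5) are then non-negative, and their sum is $\Delta_j-2s\ge\Delta_m+2s$. We also have $g^\pm(\bar u)\ge\theta\lambda^+$. Hence, $\ell(y)\ge(\lambda^+-\lambda)\omega_m\ge0$. Let $\mathcal U_m$ be the set of vectors not spoiled in rounds $1,\dots,m-1$. We have shown that all $m$-witnesses of pairs from $\mathcal U_m$ satisfy all cuts of these rounds.

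Now we count the vectors of $\mathcal U_j$ that a cut of round $j$ spoils. Suppose that distinct $u,u'\in\mathcal U_j$ both satisfy $g^-<\theta\lambda$ and that $x(u)$ and $x(u')$ lie in the same term. Their $j$-witness $y$ at $z=z_j^--s$ belongs to the relaxation from which the cut is derived, and its $x$-part lies in that term. However, (6) gives

$$
\ell(y)\le(\Delta_j+2s)\bigl(g^-(\bar u)-\theta\lambda\bigr)<0,
$$

which contradicts the definition of a cut. The same argument applies to $g^+$ with $z=z_j^++s$.

As the terms cover $\Sigma$, a cut with $t$ terms spoils at most $2t$ vectors of $\mathcal U_j$. The set $\mathcal U'=\mathcal U_k$ has the required properties. □

### 4.2 General branching and the objective cutoff

With the cutoff, cuts need not keep any point. We handle this by treating such cuts as further decisions in the tree.

*Proof of Theorem 2* Take $M$ from Theorem 3. For large $n$, we have $M\ge64n^{1/21}$. Suppose that a $\delta$-proof has size $S\le2^{n^{1/21}}$ and $R<\lfloor n^{1/21}D/\delta\rfloor$ rounds. Then $R+1$ is early.

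We first modify the proof from the root downwards so that all cuts have non-negative coefficients on $p$. Consider a cut $\ell\ge0$ at $N$ whose smallest such coefficient is $\gamma<0$, attained at $p_i$. Replace $\ell$ by

$$
\ell'=\ell+\gamma\,(v^*-\delta-\operatorname{obj}).
$$

The coefficients of $\ell'$ on $p$ are non-negative. Starting from a point of $Q_N$, we can increase $p_i$ until the cutoff is tight without leaving $Q_N$, because the earlier cuts have already been modified. The value of $\ell$ at the new point is the value of $\ell'$ at the old one. Thus, $\ell'\ge0$ is a cut with the same terms. Since $\ell'\le\ell$ on $Q_N$, the later relaxations and the sets that their terms must cover can only shrink. The tree remains a $\delta$-proof.

Next, we turn the proof into a linear decision tree. Branchings are retained. At a round with number $k$, we go through its cuts and test, for both signs, whether $\ell(\xi(x,z_k^\pm))<0$. These tests are linear in $x$. A positive answer leads to a new leaf. If all answers are negative, we proceed to the child of the round. The decision tree has at most $2S\le2^M$ leaves.

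By Theorem 3, some $M$-slice $\Sigma$ reaches a single leaf. Let $N$ be the node of the proof at which this happens, and let $k-1$ be the number of rounds above $N$. Lemma 1 applies and yields a set $\mathcal U'$ with $|\mathcal U'|\ge2^{M/3}-2S>S$. In particular, $Q_N\neq\emptyset$, so $N$ is not a leaf of the proof.

Hence, $N$ is a round containing a cut with $\ell(\xi(x,z))<0$ for all $x\in\Sigma$ and one fixed $z\in\{z_k^-,z_k^+\}$. This cut has at most $S$ terms, so one of them contains $x(u)$ and $x(u')$ for distinct $u,u'\in\mathcal U'$. Their $k$-witness at $z$ lies in $Q_N$ and must therefore satisfy the cut. But $\ell(\xi(x(\bar u),z))<0$ by linearity, and decreasing $p$ does not increase $\ell$. This is a contradiction. □

Together with Sect. 3, we obtain the following comparison.

**Corollary 1** *Let $n$ be even and sufficiently large, and let $D$ be a positive integer. Among the instances with $n$ items, integral data and $\hat c_{\max}\le D$, the worst-case size of a smallest $1$-proof is at least*

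$$
\min\bigl\{D,\ 2^{n^{1/21}}\bigr\}\qquad\text{and at most}\qquad\min\bigl\{O(n^2D),\ 2^{O(\sqrt{n\log n})}\bigr\}.
$$

*With recycling, it is at most $4n+3$.*

For $D=2^{\lceil n^{1/21}\rceil}$, a single recycled inequality thus replaces a proof of size at least $2^{n^{1/21}}$. For $\hat c\equiv D=n^a$ with a fixed positive integer $a$, Example 1 has $1$-proofs of polynomial size and $1$-proofs with one round. Yet every $1$-proof with fewer than $n^a$ rounds has size greater than $2^{n^{1/21}}$.

It is not essential that the budget equals the number of selected items. Suppose that we select $n/2+m$ items from $n$ items of deviation $2D$ and $m$ items of deviation $D$, with $c\equiv0$ and $\Gamma=n/2$. The map

$$
(x,p,z)\mapsto\bigl((x,\mathbf 1),(p,0),z+D\bigr)
$$

sends $\mathcal P^{\rm ROB}$ of the simplest instance in Example 1 into that of the new instance. Both the objective and the optimal value increase by $nD/2$. Every $\delta$-proof for the new instance therefore pulls back to one for Example 1 with the same size and number of rounds.

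### 4.3 The rate of tailing off

For proofs that are closer to the practice of solvers, Lemma 1 gives a sharper result.

**Definition 3** A $\delta$-proof is *plain* if it has the following two properties.

1. Every branching fixes a single, not yet fixed variable to $0$ or $1$.
2. Every cut at a node $N$ holds for all feasible solutions of ROB that obey the branching constraints above $N$ and share their value of $z$ with some point of $Q_N$.

The second property admits all cuts that are valid for the integer solutions of the node. It also admits cuts that rely on bounds for $z$ derived from the cutoff. In particular, the first proof in Proposition 1 is plain.

**Theorem 4** *For all sufficiently large even $n$ and all $D,\delta>0$, every plain $\delta$-proof for $\mathrm{SEL}(n,D)$ of size at most $2^{n/13}$ has at least $\lfloor nD/(300\delta)\rfloor$ rounds. This remains true if the root relaxation is intersected with $\mathcal C^{\rm FREE}$.*

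*Proof* Let $M=\lfloor n/4\rfloor$. Since the proof has size $S\le2^{n/13}$, some path from the root to a leaf has at most $n/13$ branchings. Extend their decisions until exactly $n/2-M$ variables are fixed to zero and as many to one. The points of $\mathcal S_n$ that obey these fixings form an $M$-slice $\Sigma$.

Suppose that the proof has $R<\lfloor nD/(300\delta)\rfloor$ rounds. For large $n$, the number $R+1$ is then early and $2^{M/3}-2S\ge2$. We show by induction that all cuts on the path keep all points of $\Sigma$. If this is true before round $k$, then by Lemma 1 the relaxation at that round contains witnesses with $z=z_k^-$ and with $z=z_k^+$. As the proof is plain, its cuts hold at $\xi(x,z_k^\pm)$ for all $x\in\Sigma$.

Applying Lemma 1 at the leaf now shows that its relaxation is non-empty, a contradiction. □

Let $c\equiv0$, $\hat c\equiv1$ and $\delta=\varepsilon v^*=\varepsilon n/2$. Theorem 4 then requires $\lfloor1/(150\varepsilon)\rfloor$ rounds, and Proposition 1 needs at most $\lfloor1/\varepsilon\rfloor$. Thus, a plain proof with a bounded number of rounds needs exponential size to get below some constant gap, although all costs and deviations are zero or one.

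## 5 Slices in the leaves of linear decision trees

It remains to prove Theorem 3. We write a point of $\mathcal S_n$ as a base vector to which $M$ sparse sets are added and from which $M$ sparse sets are subtracted. A linear function is a sum of scores of these components, so we can follow the tree while maintaining a large family of choices for each component. At a leaf, we find a sunflower that fits into all sparse components at once. Its kernel cancels, and its petals form the slice.

Deleting a few choices in order to find a structured product inside a halfspace is an idea from the lifting theorems of Garg et al. [19]; see also Lovett et al. [20]. The peeling below is related to spread approximations [21]. We use two classical results.

- *Sunflower lemma* [22]. Every family of more than $m!\,(t-1)^m$ sets of size $m\ge1$ contains $t$ sets whose pairwise intersections are all equal.
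- *Pajor's lemma* (see [23]). A family $\mathcal B\subseteq\{0,1\}^n$ shatters at least $|\mathcal B|$ subsets of $[n]$. Here, $W$ is *shattered* if every vector in $\{0,1\}^W$ is the restriction of a member of $\mathcal B$.

### 5.1 Regular boxes

Throughout this section, $n$ is sufficiently large and

$$
L=\lceil\log_2n\rceil,\qquad M=\lfloor n^{1/20}/L\rfloor,\qquad r=M^4L^2,\qquad\kappa=M^8L^5,\qquad q=M^{16}L^{11}.
$$

Since $rq\le n$, we can fix $r$ disjoint subsets of $[n]$ of size $q$, which we call *columns* and number by $[r]$. A *word on* $I\subseteq[r]$ is a set consisting of one item from each column in $I$. A word on $[r]$ is *full*.

A *source* is a non-empty family $\mathcal F$ of full words together with a word $\alpha$, its *pin*, that is contained in all members. The columns not met by $\alpha$ are *free*. The *density* of the source is

$$
\mu(\mathcal F)=|\mathcal F|/q^{r-|\alpha|}\le1.
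$$

The source is *$\kappa'$-spread* if every word $\gamma$ on free columns is contained in at most $(\kappa')^{-|\gamma|}|\mathcal F|$ members.

Consider a tuple consisting of a vector $b\in\mathcal S_n$ and words $a_j^+,a_j^-$ for $j\in[M]$. We call it *admissible* if the $M$ vectors $\chi(a_j^+)-\chi(a_j^-)$ have pairwise disjoint supports and its *point*

$$
b+\sum_{j\in[M]}\bigl(\chi(a_j^+)-\chi(a_j^-)\bigr)
$$

is binary.

**Definition 4** A *box* consists of a family $\mathcal B\subseteq\mathcal S_n$ and sources $\mathcal F_j^\pm$ with pins $\alpha_j^\pm$ for $j\in[M]$. We require that $\alpha_j^+$ and $\alpha_j^-$ are words on the same set $I_j$, and that the pins form an admissible tuple with every $b\in\mathcal B$.

The *trace* of the box is the set of points of all admissible tuples with $b\in\mathcal B$ and $a_j^\pm\in\mathcal F_j^\pm$. The box is *$(\kappa',\tau)$-regular* if all its sources are $\kappa'$-spread and

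$$
\mu(\mathcal F_j^+)\,\mu(\mathcal F_j^-)\ge\tau^2\,2^{|I_j|}\quad\forall j\in[M],\qquad|\mathcal B|\ge\tau\,(2n)^{-2\sum_j|I_j|}\,|\mathcal S_n|.\tag{7}
$$

Every trace is a subset of $\mathcal S_n$. A *sub-box* is a box whose families are subsets of the given ones, possibly with larger pins. Its trace is contained in the original trace.

### 5.2 Following the tree

The next lemma deals with one linear test.

**Lemma 2** *Consider a box satisfying (7), a vector $\pi\in\mathbb R^n$ and $\eta\in(0,1/10]$. One can delete at most a fraction $5\eta$ from each of its $2M+1$ families such that the following holds. For every point $x$ in the remaining trace, the original box has a $(\kappa,\eta\tau)$-regular sub-box whose trace lies in $\{x'\mid\pi^\top x'\ge\pi^\top x\}$.*

*Proof* We first describe the deletions from a source $\mathcal F=\mathcal F_j^\pm$ with pin $\alpha_0$. The *score* of a member $a$ is $\pm\pi^\top\chi(a)$, with the sign of the source. A *state* is a pair $(\alpha,\sigma)$ of a word $\alpha\supseteq\alpha_0$ and a number $\sigma>0$. Its *weight* is $\sigma q^{r-|\alpha|}$.

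A member $a\supseteq\alpha$ is *rich* in this state if there is a $\kappa$-spread source with pin $\alpha$ and density at least $\sigma$ that consists of members of $\mathcal F$ with score at least that of $a$. Let $\mathcal N$ be the family of members that contain $\alpha$ and are not rich. It contains no $\kappa$-spread source with pin $\alpha$ and density at least $\sigma$, since a member of smallest score in such a source would be rich.

We peel $\mathcal N$ as follows. As long as the number of remaining members is at least the weight of the state, they are not $\kappa$-spread. Hence, some non-empty word $\gamma$ on columns not met by $\alpha$ lies in more than a fraction $\kappa^{-|\gamma|}$ of them. We *mark* $\gamma$ and set aside the members containing it. The members left at the end form the *leftover* of the state, and their number is less than its weight.

We start with at most $q^r$ members, and at least one remains before the last step. Therefore,

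$$
\sum_{\gamma\text{ marked}}\kappa^{-|\gamma|}\le1+r\ln q\le rL.\tag{8}
$$

We allow two kinds of moves from a state $(\alpha,\sigma)$.

- An *active* move leads to $(\alpha\cup\gamma,\ \sigma(2r)^{|\gamma|})$, where $\gamma$ is marked for $(\alpha,\sigma)$.
- A *passive* move leads to $(\alpha\cup\gamma,\ \sigma r^{-|\gamma|})$, where $\gamma$ is any word, possibly empty, on columns not met by $\alpha$.

Relative to the weight of a state, its passive successors have total weight at most $\sum_m\binom rmr^{-m}\le e$. By (8) and $2r\kappa\le q$, its active successors have total relative weight

$$
\sum_{\gamma\text{ marked}}(2r/q)^{|\gamma|}\le\frac{2r\kappa}{q}\,rL=\frac2L\le\frac16.
$$

We delete the leftovers of all states reachable from $(\alpha_0,\eta\mu(\mathcal F))$, which has weight $\eta|\mathcal F|$. Consecutive passive moves can be merged, and empty ones can be inserted. Every reachable state is thus reached by an alternating sequence that starts and ends with a passive move. The number of deleted members is at most

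$$
\eta|\mathcal F|\cdot e\sum_{m\ge0}(e/6)^m\le5\eta|\mathcal F|.
$$

For $b\in\mathcal B$ and $Y\subseteq[n]$, let $\mathcal B(b,Y)$ consist of all $b'\in\mathcal B$ that agree with $b$ on $Y$ and satisfy $\pi^\top b'\ge\pi^\top b$. We delete $b$ if

$$
|\mathcal B(b,Y)|<\eta(2n)^{-|Y|}|\mathcal B|
$$

for some $Y$. Fix $Y$ and a pattern on $Y$. Fewer than $\eta(2n)^{-|Y|}|\mathcal B|$ vectors with this pattern are deleted because of $Y$, as we see by considering one with smallest $\pi^\top b$. In total, we delete at most a fraction $\eta\sum_m\binom nmn^{-m}\le e\eta$.

Now let $x$ be the point of an admissible tuple $(b,(a_j^\pm))$ of undeleted members. For each $j$, we start $a_j^+$ and $a_j^-$ in the initial states of their sources. Suppose that one of them is not rich in its current state. As it is not in the leftover, it contains a marked word $\gamma$. We make the corresponding active move for this member. For the other member, we make the passive move given by its own items in the same columns. The product of the two values $\sigma$ grows by the factor $2^{|\gamma|}$.

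Each step uses new columns, so the process stops. Both members are then rich, in states whose words are their restrictions to a common set $I_j'\supseteq I_j$. We obtain two $\kappa$-spread sources with these pins. The product of their densities is at least

$$
\eta^2\mu(\mathcal F_j^+)\mu(\mathcal F_j^-)\,2^{|I_j'|-|I_j|}\ge(\eta\tau)^2\,2^{|I_j'|}.
$$

Let $Y$ be the set of items that were added to some pin, and take $\mathcal B(b,Y)$ as the new base family. Since $|Y|\le2\sum_j(|I_j'|-|I_j|)$, condition (7) holds with $\eta\tau$.

We check that the new pins are admissible with every $b'\in\mathcal B(b,Y)$. Their difference vectors are restrictions of those of the given tuple and hence have disjoint supports. Consider an item in the support of the $j$-th one. If its column lies in $I_j$, the resulting entry is binary because the old pins are admissible with $b'$. Otherwise, the item lies in $Y$, and the resulting entry equals that of $x$.

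Finally, each member of a new family scores at least as much as the corresponding member of the given tuple. Thus, $\pi^\top x'\ge\pi^\top x$ holds on the new trace. □

A tree may be very deep, so we charge the deletions to the sizes of its subtrees.

**Lemma 3** *Let $N$ be a node of a linear decision tree whose subtree has $m$ leaves. Suppose that the entire trace of a $(\kappa,\tau)$-regular box reaches $N$. Then the entire trace of some $(\kappa/2,\ \tau m^{-6}/2)$-regular box reaches a single leaf.*

*Proof* We use induction on $m$. Starting at $N$, always move to a child with the most leaves until a leaf is reached. Let $N_1,N_2,\dots$ be the children not taken, with $m_1,m_2,\dots$ leaves. Then $m_i\le m/2$ and $\sum_im_i\le m$.

At the $i$-th test on this path, we apply Lemma 2 to the current box with $\eta_i=m_i/(10m)$. We choose the sign of $\pi$ so that the test sends the larger values of $\pi^\top x$ to $N_i$. All deletions together remove at most half of each family. Hence, the current box is always $(\kappa/2,\tau/2)$-regular.

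If no point of the remaining trace goes to $N_i$, we continue along the path with the reduced box. If this happens at every test, we arrive at a leaf and are done.

Otherwise, Lemma 2 yields a $(\kappa,\ \tau m_i/(20m))$-regular box whose entire trace reaches $N_i$. We apply the induction hypothesis to it. This suffices, because $(m/m_i)^5\ge32$ implies

$$
\frac{m_i}{20m}\,m_i^{-6}\ge m^{-6}.\qquad\square
$$

### 5.3 Finding a slice in a box

So far, we have not even shown that the trace of a regular box is non-empty. In fact, it contains a slice.

**Lemma 4** *The trace of every $(\kappa/2,\,2^{-7M})$-regular box contains an $M$-slice.*

*Proof* We index the sources by $h=(j,\pm)$. Condition (7) and $|\mathcal S_n|\ge2^n/(n+1)$ give

$$
|I_j|\le14M,\qquad\mu(\mathcal F_h)\ge2^{-14M},\qquad|\mathcal B|\ge2^{n-30M^2L}.
$$

Form a random set $J$ by choosing each column with probability $\rho=1/(M^2L)$. We use one private color for each source and one shared color. Every item in a column receives at most one of these $2M+1$ colors, each with probability $\nu=1/(M^3L^2)$. The choices for different columns and items are independent.

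Let $W$ be the set of colored items. Let $W_h$ consist of the items of shared color in the columns of $J$ and the items of color $h$ in the other columns. Note that $W_h$ is independent of $J$ and contains each item of each column independently with probability $\nu$.

Let $\Omega_h$ be the set of words inside $W_h$ on the free columns of source $h$. Let $\phi_h$ be the fraction of these that, together with the pin $\alpha_h$, form a member of $\mathcal F_h$. For a word $y\subseteq W_h$ on some of the free columns, let $\phi_h(y)$ be the same fraction among the words of $\Omega_h$ that contain $y$. We claim that the following properties hold with probability $1-o(1)$.

1. The set $J$ avoids all $I_j$ and has at least $31M^2$ elements. No item of a pin is colored. Every column has at least $\nu q/2$ items of each color.
2. The family $\mathcal B$ shatters $W$.
3. For all $h$, we have $\Omega_h\ne\emptyset$ and $\phi_h\ge2^{-15M}$.
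4. At least half of the words $y$ of shared color on $J$ satisfy $\phi_h(y)\ge\phi_h/2$ for all $h$.

*Property 1.* The probability that $J$ meets some $I_j$ is at most $14M^2\rho=o(1)$. The probability that an item of a pin is colored is at most $28M^2(2M+1)\nu=o(1)$. The other two statements follow from Chebyshev's inequality, since $\mathbb E|J|=M^2L$ and $rM/(\nu q)=o(1)$.

*Property 2.* The family $\mathcal D$ of shattered sets is closed under taking subsets. The union of $m=\lfloor1/(6M\nu)\rfloor$ independent copies of $W$ contains each item independently with probability at most $1/2$. It therefore belongs to $\mathcal D$ with probability at least $|\mathcal D|/2^n$, and in that case all copies do. Pajor's lemma gives

$$
\Pr[W\in\mathcal D]^m\ge2^{-30M^2L}.
$$

As $m=\lfloor M^2L^2/6\rfloor$, we obtain $\Pr[W\in\mathcal D]=1-O(1/L)$.

*Property 3.* Fix a source $h$ with $f$ free columns, and let $Z$ count its members $a$ with $a\setminus\alpha_h\subseteq W_h$. Then $\mathbb EZ=\nu^f|\mathcal F_h|$. Let $a,a'$ be independent uniform members, and let $T$ range over the sets of free columns. Since the source is $\kappa/2$-spread,

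$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,\nu^{-|(a\cap a')\setminus\alpha_h|}\le\sum_T\nu^{-|T|}\Pr[a,a'\text{ agree on }T]\le\Bigl(1+\frac2{\nu\kappa}\Bigr)^r=1+O\Bigl(\frac1{ML}\Bigr).
$$

By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ fails with probability $O(1/(ML))$. By Markov's inequality, $|\Omega_h|\le2^{M-1}(\nu q)^f$ fails with probability at most $2^{1-M}$. If both bounds hold, then

$$
\phi_h=Z/|\Omega_h|\ge2^{-M}\mu(\mathcal F_h)\ge2^{-15M}.
$$

A union bound over the $2M$ sources proves the property.

*Property 4.* We use the standard argument behind Shearer's entropy inequality. Fix $h$ and condition on a set $W_h$ for which property 3 holds for this source. This does not change the distribution of $J$. Let $a$ be uniform among the $Z$ members counted above. For a free column $k$, let $a_k$ be the item of $a$ in it and $n_k$ the number of items of $W_h$ in it. With entropy $H$ in natural logarithms, put

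$$
d_k=\ln n_k-H(a_k\mid a_{k'}\text{ for free }k'<k).
$$

The chain rule gives $\sum_kd_k=\ln(1/\phi_h)\le15M$.

Let $T$ be the set of free columns in $J$, and let $y$ be a uniform word on $T$ inside $W_h$. The restriction $a|_T$ has density $\psi(y)=\phi_h(y)/\phi_h$ with respect to the distribution of $y$. Since conditioning does not increase entropy,

$$
\mathbb E_y[\psi\ln\psi-\psi+1]=\sum_{k\in T}\ln n_k-H(a|_T)\le\sum_{k\in T}d_k.
$$

The function $\psi\ln\psi-\psi+1$ is non-negative and exceeds $1/7$ on $[0,1/2]$. Averaging over $J$, the expected fraction of words $y$ with $\psi(y)<1/2$ is at most $105M\rho$.

Add up these fractions over the sources for which property 3 holds. The sum has expectation at most $210/L$, so it is at most $1/2$ with probability $1-o(1)$. Under property 1, all sources refer to the same words $y$, namely those of shared color on $J$. Together with property 3, this proves the claim.

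Now fix an outcome with all four properties. For each $h$, independently choose a uniform word $\gamma_h$ of color $h$ on its free columns outside $J$. Let $\mathcal Y$ be the family of words $y$ of shared color on $J$ such that

$$
\alpha_h\cup\gamma_h\cup y\in\mathcal F_h\qquad\text{for all }h.
$$

Each word from property 4 belongs to $\mathcal Y$ with probability at least $2^{-2M(15M+1)}$. Hence, for some choice of the words $\gamma_h$,

$$
|\mathcal Y|\ge2^{-31M^2}(\nu q/2)^{|J|}\ge(\nu q/4)^{|J|}>(3Mr)^{|J|}\ge|J|!\,(3M)^{|J|}.
$$

By the sunflower lemma, $\mathcal Y$ contains words $C\cup P_1,\dots,C\cup P_{3M}$, where $C,P_1,\dots,P_{3M}$ are pairwise disjoint and all $P_t$ are non-empty.

The sets $\gamma_h$ and $P_t$ are pairwise disjoint subsets of $W$. By property 2, there is a vector $b\in\mathcal B$ that is zero on all $\gamma_j^+$ and on $P_1,\dots,P_{2M}$, and one on all $\gamma_j^-$ and on $P_{2M+1},\dots,P_{3M}$. For distinct $t_1,\dots,t_M\in[2M]$, consider the members

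$$
a_j^+=\alpha_j^+\cup\gamma_j^+\cup C\cup P_{t_j},\qquad a_j^-=\alpha_j^-\cup\gamma_j^-\cup C\cup P_{2M+j}.
$$

The kernel $C$ cancels in each difference. The pins are uncolored and admissible with $b$. All other sets that occur are pairwise disjoint, and they are added where $b$ is zero and subtracted where $b$ is one. The tuple is therefore admissible.

Its point is $x^0+\sum_j\chi(P_{t_j})$, with a vector $x^0$ that does not depend on $t_1,\dots,t_M$. These points form an $M$-slice. □

*Proof of Theorem 3* Take $\mathcal B=\mathcal S_n$, and let every source consist of all full words with an empty pin. This box is $(\kappa,1)$-regular because $q\ge\kappa$. By Lemma 3, applied at the root, the entire trace of some $(\kappa/2,2^{-7M})$-regular box reaches a single leaf. By Lemma 4, this trace contains an $M$-slice. □

## 6 Conclusions

We compared branch-and-cut proofs for the compact reformulation with and without recycling, assuming a tight nominal formulation. With branching and disjunctive cuts on the binary variables, the worst-case proof size is pseudo-polynomial in the deviations until it reaches $2^{n^{\Theta(1)}}$. With recycling, it is linear for every instance. Recycling thus gives a solver a form of reasoning that these operations cannot simulate efficiently.

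The lower bounds are worst-case statements, and the hard instances have many optimal solutions. They do not apply to methods that add variables or restrict $z$ by dominance. They also leave a gap between the exponents $1/21$ and $1/2$ in Corollary 1. We did not optimize the parameters in Sect. 5, and any improvement of Theorem 3 carries over to Theorem 2.

On the computational side, Theorem 1 suggests branching on the number of selected items with large deviations and recycling the resulting constraints at the nodes. It would be interesting to test this rule, and to find an analogue for problems with several uncertain constraints.
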